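# Discovering Dynamics Away from the Data with Kolmogorov–Arnold Networks: Finite-Time Identifiability and Error Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector field learned from a trajectory is meant to be used at states that were never observed. Existing error estimates for discovery by linear multistep methods (LMMs) control it only along the data. We prove that Kolmogorov–Arnold networks (KANs) extrapolate from a single trajectory. Let the governing function be a generic smooth KAN of any depth, and consider any bounded trajectory that is neither periodic nor convergent. A finite segment of this trajectory determines the vector field, and the edge functions up to symmetry, on a full-dimensional region. The determination is Lipschitz stable within any class of networks of the same shape with prescribed derivative bounds. The region can be any compact set on which each node stays strictly inside its limiting range along the trajectory. Neither chaos nor analyticity is needed: a transient approaching a limit cycle suffices. As a consequence, derivative-bounded B-spline KANs of sufficiently high degree, fitted with an LMM on one fixed time interval, converge uniformly on this region at nearly the one-dimensional rate.

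## 1. Introduction

Differential equations are valuable because they describe experiments that have not yet been carried out. When an equation $\dot x=f(x)$ is inferred from data, one therefore wants to know $f$ on a region of state space. Often the data are a single trajectory, observed for a finite time. They occupy a curve, and a smooth vector field can be changed freely away from a curve. Any guarantee must come from the structure of the model.

Several lines of work bear on this problem. Discovery by LMMs and neural networks was proposed in [3] and analyzed in [4, 5]. For a single trajectory, these analyses bound the error at the samples, and Liu and Gu [6] extend the bound to the whole observed curve. Hu, Tian and Guo [1] replace the usual networks by B-spline KANs [2] and report accurate predictions beyond the training interval. Their bound for the predicted state, however, assumes that the learned field is accurate in a neighborhood of the trajectory, whereas their bound for the field holds only at the samples. Shumaylov et al. [7] study uniqueness. They show that a trajectory determines a continuous field only if it is dense, and that much less is needed for analytic fields. Their main finite-time stability bound concerns finite-dimensional classes and measures the error on the attractor. Pan and Bölcskei [8] obtain stability from whole families of solutions. Recovering a network from its output goes back at least to Fefferman [9]. For shallow analytic KANs known on an open set, uniqueness is proved in [10, 11], and [10] poses the deep case as a conjecture.

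This study shows that the KAN structure supplies the missing step from the curve to an open set. Let $z_v(y)$ be the value of an input or hidden node $v$ at the state $y$. Define the *limiting ranges* and the *hull* of a trajectory by

$$R_v=\Big(\liminf_{t\to\infty}z_v(x(t)),\ \limsup_{t\to\infty}z_v(x(t))\Big),\qquad \mathcal H=\{y\in\mathbb R^d:\ z_v(y)\in R_v\text{ for all }v\}.$$

For a generic network and every bounded trajectory that is neither periodic nor convergent, $\mathcal H$ is open and nonempty. Theorem 4.1 states that for each compact $K\subset\mathcal H$ there are finite $T$, $s$ and $C$ with

$$\sup_{y\in K}|\tilde f(y)-f(y)|\le C\,\big\|\tilde f(x(\cdot))-\dot x\big\|_{C^s[0,T]}$$

for all networks $\tilde f$ of the same shape that satisfy prescribed derivative bounds. All layers are unknown, and the class is infinite-dimensional and not analytic. The estimate has no remainder term in $T$, so exact data on a finite interval give exact uniqueness.

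The proof uses several classical ideas. These are parametric transversality [12], linearization of differential identities by Kähler differentials [13, 14], filtered rings of differential operators [15], and repeated differentiation of a functional equation to obtain a contraction, as in linearization theory [16]. Additive identities between functions of different nodes are the abelian relations of web geometry [17]. Paneah [18] showed that equations of Cauchy type can remain rigid when they are imposed only on a curve.

The paper is organized as follows. Section 2 defines the networks and the notion of genericity. Section 3 studies their trajectories and proves the propagation, rigidity and contraction results needed later. Section 4 proves the main theorem and derives error estimates for LMMs. Section 5 gives examples and discusses the limits of the results.

## 2. Generic KANs

We first fix notation and record an exact formula for the difference of two networks. We then define generic networks, without reference to any particular trajectory.

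### 2.1. KAN framework

The following notation is used throughout.

- The shape is $[d_0,\dots,d_L]$, with $L\ge2$, $d_0=d_L=d$ and every $d_l\ge2$. This includes the shape $[d,2d+1,d]$ of [1]. A *node* is a vertex of one of the layers $0,\dots,L-1$. The vertices of layer $L$ are the *outputs*.
- Consecutive layers are fully connected. There are $E$ edges, and the edge $e=vw$ carries a function $\phi_e:\mathbb R\to\mathbb R$. The inputs are the coordinates, the other vertices have values $z_w=\sum_v\phi_{vw}(z_v)$, and the outputs form the vector field $f$. We write $\Phi=(\phi_e)$, $\dot z_v=\nabla z_v\cdot f$, and $z_e=z_v$ if $e$ leaves $v$.
- $C_v(y)$ is the Jacobian of the output with respect to the layer following $v$. Its entries are sums over paths of products of the numbers $\phi_e'(z_e(y))$. For $v$ in the last hidden layer, $C_v$ is the identity.
- Two networks are *equivalent* if they are related by permutations within hidden layers and by the following changes. At a hidden node $w$, replace each $\phi_{vw}$ by $c\phi_{vw}+b_v$ with $c\neq0$, and undo the resulting affine change of $z_w$ in the outgoing edges. At an output, add constants with sum zero to the incoming edges. Equivalent networks have the same vector field.

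Let $\tilde\Phi$ be a second $C^1$ network. Put $\psi_e=\tilde\phi_e-\phi_e$, $\psi_v=(\psi_{vw})_w$ and $\bar\phi_e=\int_0^1\tilde\phi_e'(z_e+r(\tilde z_e-z_e))\,dr$. Then $\tilde z_w-z_w=\sum_v[\psi_{vw}(z_v)+\bar\phi_{vw}(\tilde z_v-z_v)]$, and therefore

$$\tilde f-f=\sum_v\tilde C_v\,\psi_v(z_v),\tag{2.1}$$

where $\tilde C_v$ is obtained from $C_v$ by replacing each $\phi'_e(z_e)$ with $\bar\phi_e$.

### 2.2. Genericity

Let $\mathcal X$ be the separable Fréchet space of networks whose edge functions are smooth and tend to zero at infinity with all their derivatives. The decay is only a convenience, since we work in bounded regions. We use two countable families of *test maps* $F:\mathcal X\times\mathbb R^r\to\mathbb R^n$.

1. The parameter is $\xi=(\zeta_e)_e$, and $F$ lists the numbers $\phi_e^{(i)}(\zeta_e)$ for all $e$ and $0\le i\le m$.
2. The parameter is $\xi=(x_0,t_1,\dots,t_m)$, and $F$ is any sublist of the numbers $x_i(t_j)$, $\phi_e(z_e(x(t_j)))$ and $\phi'_e(z_e(x(t_j)))$. Here $\dot x=f(x)$ and $x(0)=x_0$.

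**Definition 2.1 (Generic network).** A network $\Phi\in\mathcal X$ is *generic* if the zeros of $f$ are isolated and every test map satisfies

$$\operatorname{trdeg}_{\mathbb Q}\mathbb Q(F(\Phi,\xi))\ge n-r\tag{2.2}$$

at every $\xi$ where the differential of $F$ with respect to $(\Phi,\xi)$ is onto.

**Lemma 2.2.** *The generic networks form a residual, and hence dense, subset of $\mathcal X$.*

*Proof.* Nondegeneracy of all zeros of $f$ in a closed ball is an open condition. It is dense by Sard's theorem, because a constant vector can be added to $f$.

If (2.2) fails, then $F(\Phi,\xi)$ lies in one of countably many algebraic sets $Z$, defined over $\mathbb Q$, with $\dim Z<n-r$. Fix $F$ and $Z$. A point where the differential is onto has a closed neighborhood $\mathcal U\times Q$, with $Q$ compact, near which the differential remains onto when restricted to $\mathcal V\times\mathbb R^r$ for one finite-dimensional $\mathcal V\subset\mathcal X$.

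The set of $\Phi\in\mathcal U$ with $F(\Phi,Q)\cap Z\ne\emptyset$ is closed. For $\Phi\in\operatorname{int}\mathcal U$, the pairs $(\psi,\xi)\in\mathcal V\times Q$ with $\psi$ small and $F(\Phi+\psi,\xi)\in Z$ lie in finitely many manifolds of dimension less than $\dim\mathcal V$. Their projection to $\mathcal V$ has measure zero, so the closed set has empty interior. By separability, countably many such neighborhoods suffice. ∎

The differentials of the first family are always onto. Thus a generic network satisfies

$$\operatorname{trdeg}_{\mathbb Q}\mathbb Q\big(\phi_e^{(i)}(\zeta_e):\ \text{all }e,\ i\le m\big)\ge Em\qquad\text{for all }(\zeta_e)\text{ and }m.\tag{2.3}$$

The same bound holds for any power series that have these numbers as constant terms. From now on $\Phi$ is generic.

## 3. Dynamical systems governed by generic KANs

In this section $x:[0,\infty)\to\mathbb R^d$ is a bounded solution that is neither periodic nor convergent. In particular, $x$ is injective. Let $\Lambda$ be its $\omega$-limit set. We first show that knowledge of the edges on small intervals spreads to the limiting ranges. We then prove uniqueness on small intervals from the infinite trajectory. Finally, we construct weights that reduce the infinite trajectory to finitely many passes.

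### 3.1. Nodes along an orbit

**Lemma 3.1.** *Let $\gamma$ be a nonconstant solution, and let $Y$ be a complex solution of $\dot Y=Df(\gamma)Y$ that is not a multiple of $\dot\gamma$. Put $Yz_a=\nabla z_a\cdot Y$ and $[a,b]=\dot z_a\,Yz_b-\dot z_b\,Yz_a$. At every time, the Taylor series of $\dot z_a$ along $\gamma$ is nonzero for each node or output $a$. The same holds for $[a,b]$ if $a\ne b$ are nodes.*

*Proof.* Identify functions with their Taylor series at the given time. Let $F_m$ be the field generated over $\mathbb Q$ by the components of $Y$ and the series $\phi_e^{(i)}(z_e)$, $i\le m$. Then $\dot z_a,Yz_a\in F_1$ and $\partial_tF_m\subset F_{m+1}$. For $c_e\in F_1$, we claim that

$$\sum_ec_e\phi_e''(z_e)\in F_1\quad\Longrightarrow\quad c_e\dot z_e=0\text{ for all }e.\tag{3.1}$$

Indeed, $i$ differentiations give $\sum_e c_e\dot z_e^{\,i}\phi_e^{(i+2)}(z_e)\in F_{i+1}$. If some $c_e\dot z_e\ne0$, then $\operatorname{trdeg}F_m\le(E-1)m+O(1)$, contrary to (2.3).

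By the chain rule, modulo $F_1$,

$$\ddot z_w\equiv\sum_eb_{we}\dot z_e^2\,\phi_e''(z_e),\qquad \partial_t(Yz_w)\equiv\sum_eb_{we}\dot z_e\,Yz_e\,\phi_e''(z_e),$$

where $b_{we}\in F_1$. We have $b_{we}=1$ if $e$ ends at $w$, and $b_{we}=0$ if $e$ ends at another vertex in the same or a later layer.

If $w$ is not an input and $\dot z_w=0$, then (3.1) gives $\dot z_v=0$ throughout the preceding layer. Some input has nonzero derivative, so by induction all hidden nodes and outputs do. The outputs are the derivatives of the inputs, so all inputs do as well.

Suppose that $[a,b]=0$, where $a$ is hidden and $b$ is not in a later layer. For $v$ in the layer before $a$, the coefficient of $\phi_{va}''$ in $\partial_t[a,b]$ is $\dot z_v[v,b]$. Hence $[v,b]=0$ for all these $v$, and all brackets within their layer vanish. Every layer has at least two nodes, so we can repeat this argument down to the inputs. Then $Y$ is parallel to $\dot\gamma$, a contradiction.

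Finally, let $a,b$ be inputs, so that $[a,b]=f_aY_b-f_bY_a$. Let $e$ join a last hidden node $v$ to the output $f_a$. The coefficient of $\phi_e''$ in $\partial_t^2[a,b]$ is $\dot z_v[v,b]\neq0$. By (3.1), $[a,b]\ne0$. ∎

### 3.2. Level crossings and propagation

**Lemma 3.2.** *Suppose that $z_v(x(t_j))=\zeta$ for an increasing sequence $t_j\to\infty$. Along a subsequence, every node other than $v$ takes pairwise distinct values at the points $x(t_j)$, and each $\mu\ne0$ satisfies $C_v(x(t_j))\mu=0$ for only finitely many $j$.*

*Proof.* Pass to a subsequence on which each node is either constant (*frozen*) or takes distinct values (*free*), and on which each $f_a$ vanishes always or never. Some input is free because $x$ is injective.

Consider a list of $n$ quantities among $x_i$, $\phi_e(z_e)$ and $\phi_e'(z_e)$. Call it *movable* if, for any finitely many of the times $t_j$, the test map that records it has onto differential. A movable list cannot satisfy two coprime nonzero real polynomial equations for infinitely many $j$. Otherwise its values at $m$ such times would have transcendence degree at most $(n-2)m+O(1)$, while (2.2) gives at least $nm-m-d$.

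*Step 1: movable lists.* Let $\mathbf u$ list $\phi_e(z_e)$ and $\phi'_e(z_e)$ for the edges leaving free nodes. Fix finitely many times, such an edge $e$, one of the times $t_j$, and $i\in\{0,1\}$. Perturb $\phi_e$ in the direction

$$(z-\eta)^i\chi((z-\eta)/\delta),\qquad \eta=z_e(x(t_j)),$$

where $\chi$ is a cutoff equal to one near zero. By Lemma 3.1, $z_e(x(t))=\eta$ only at isolated times. Variation of constants and dominated convergence show that the first variation of $x$ tends to zero as $\delta\to0$. In the limit, the entry $\phi_e^{(i)}$ at time $t_j$ varies by one. The only other entries that vary belong to later layers at the same time.

This triangular structure shows that the range of the differential contains all variations of $\mathbf u$ with the points $x(t_j)$ fixed. So $\mathbf u$ is movable. If $f_a$ never vanishes on the sequence, varying the times shows that $(\mathbf u,x_a)$ is movable too.

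*Step 2: counting equations.* A frozen hidden node with a free predecessor imposes a nonconstant affine equation on $\mathbf u$. Different nodes involve disjoint variables. If two hidden nodes were frozen, the first two in layer order would both have free predecessors, which is impossible. So every layer of nodes contains a free node.

Each frozen node now gives one nonconstant affine equation. For a hidden node $w$ it is $z_w=\mathrm{const}$. For an input $a$ it is either $f_a=0$ or, when $f_a$ never vanishes, $x_a=\mathrm{const}$ on the list $(\mathbf u,x_a)$. Two frozen nodes are therefore impossible unless all frozen nodes are inputs of the last kind.

*Step 3: two frozen inputs.* Suppose that this remaining case occurs, with frozen inputs $a,b$. Let $w$ be a last hidden node. Then $\dot z_w=\sum_i(\partial_iz_w)f_i$ is a nonzero polynomial in $\mathbf u$, since some input is free. It is coprime to $x_a-\mathrm{const}$. After discarding finitely many times, we thus have $\dot z_w(x(t_j))\ne0$ and $z_w(x(t_j))\ne z_w(x(0))$.

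We claim that the list $(x_1,\dots,x_d)$ is movable. Perturb the edges leaving $w$ by $\psi:\mathbb R\to\mathbb R^d$. For finitely many vectors $\lambda_j$, variation of constants gives

$$\sum_j\lambda_j\cdot\delta x(t_j)=\int_0^\infty\lambda(t)\cdot\psi(z_w(x(t)))\,dt.$$

Here $\lambda$ has compact support and is smooth except for a jump $-\lambda_j$ at each $t_j$. If the expression vanishes for all $\psi$, then

$$N(z)=\int_{\{t\ge0:\ z_w(x(t))\le z\}}\lambda(t)\,dt=0\qquad\text{for all }z.$$

Expand $N$ in fractional powers on the two sides of $\eta=z_w(x(t_j))$, and compare the coefficients of $z-\eta$. The crossing at $t_j$ contributes coefficients that differ by a nonzero multiple of $\lambda_j$.

At each of the finitely many other relevant times with $z_w=\eta$, the function $\lambda$ is smooth, and $z_w-\eta=\pm r^m$ in a smooth time coordinate $r$. For odd $m$, the contribution is a smooth function of $(z-\eta)^{1/m}$ and has the same linear coefficient on both sides. For even $m$ it is, up to a constant, an odd smooth function of $|z-\eta|^{1/m}$ on one side and zero on the other, so it has no linear term.

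Thus $\lambda_j=0$, and the claim follows. The equations $x_a=\mathrm{const}$ and $x_b=\mathrm{const}$ now give a contradiction. Hence $v$ is the only frozen node.

*Step 4: the kernel.* If $\mu\ne0$, some component of $C_v\mu$ is a nonzero polynomial in the derivative entries of $\mathbf u$, because distinct paths give distinct monomials. It is coprime to the affine equation attached to $v$. So it vanishes for only finitely many $j$. ∎

**Theorem 3.3 (Propagation).** *Let $y_*\in\Lambda$, let $I_v$ be compact neighborhoods of $z_v(y_*)$, let $K_v\subset R_v$ be compact, and let $B>0$. There are $T,C,\delta>0$ with the following property. If the edges of $\tilde\Phi$ are $B$-Lipschitz and*

$$\eta:=\max_v\|\psi_v\|_{C(I_v)}+\|(\tilde f-f)\circ x\|_{C[0,T]}\le\delta,$$

*then $\|\psi_v\|_{C(K_v)}\le C\eta$ for all $v$.*

*Proof.* Call a value of node $v$ *controlled* if such an estimate holds on a neighborhood of it, for some $T,C,\delta$. Let $O_v$ be the component of the open set of controlled values that contains $z_v(y_*)$. It suffices to prove $R_v\subset O_v$. This holds if the trajectory eventually stays in

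$$Q=\{y:z_v(y)\in\overline{O_v}\text{ for all }v\}.$$

Suppose that it does not. The trajectory visits the interior of $Q$ at arbitrarily late times, so it has exit times $t_j\to\infty$. Along a subsequence, one node $v$ crosses one endpoint $\zeta$ of $O_v$ at all these times. By Lemma 3.1, $z_v(x(t))-\zeta$ changes sign strictly at $t_j$. By Lemma 3.2, we can select finitely many $t_j$ at which every other node $u$ lies in $O_u$ and the matrices $C_v(x(t_j))$ have trivial common kernel.

Let $|z-\zeta|\le\rho$, with $\rho$ small, and put $\mu=\psi_v(z)$. Comparison with a controlled value at distance $\rho$ from $\zeta$ gives $|\mu|\le C\rho+C_\rho\eta$. Near each selected $t_j$ there is a time $t$ with $z_v(x(t))=z$.

Let $f^\mu$ be the output of the true network when $\mu$ is added to the layer following $v$. For small $\mu$, its nodes other than $v$, evaluated at $x(t)$, lie in fixed compact sets of controlled values. The Lipschitz bound then gives $\tilde f(x(t))=f^\mu(x(t))+O(\eta)$, layer by layer. Since $f^\mu=f+C_v\mu+O(|\mu|^2)$, we obtain

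$$|C_v(x(t))\mu|\le C(\eta+|\mu|^2)$$

at each of these times. Hence $|\mu|\le C(\eta+|\mu|^2)$, with $C$ independent of small $\rho$. Choosing first $\rho$ and then $\delta$ small gives $|\mu|\le 2C\eta$. So $\zeta$ is controlled, a contradiction. ∎

### 3.3. Rigidity along a limit orbit

The set $\Lambda$ is connected and has more than one point. It therefore contains a point $x_*$ with $f(x_*)\ne0$. For $y\in f(x_*)^\perp\cong\mathbb R^{d-1}$, let $X(t,y)$ be the solution starting at $x_*+y$. Put $\gamma=X(\cdot,0)$, an orbit in $\Lambda$.

The trajectory contains *passes* $x(t_j+t)=X(t,y_j)$, with $t_j\to\infty$ and $0\ne y_j\to0$. We may assume that $y_j/|y_j|\to y_\infty$. Put $Y=\partial_yX(\cdot,0)y_\infty$. By Lemma 3.1, there is a bounded open interval $I_0$ on whose closure no $\dot z_a$ and no $[a,b]$ vanishes. Each $z_v(\gamma(I_0))$ is an open interval in $z_v(\Lambda)=\overline{R_v}$. Thus $\gamma(I_0)\subset\mathcal H$, and the open set $\mathcal H$ is nonempty.

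The passes need not fill a surface, but they do determine a formal one.

**Lemma 3.4.** *There is a nonzero $y(\tau)\in(\tau\mathbb C[[\tau]])^{d-1}$ with the following property. For $t_0\in I_0$ and a smooth function $u$ near $\gamma(t_0)$, let $\hat u\in\mathcal R=\mathbb C[[t-t_0,\tau]]$ be the Taylor series of $u\circ X$ with $y(\tau)$ substituted for $y$. If $u(X(t,y_j))=0$ for all $t$ in a neighborhood of $t_0$ and all large $j$, then $\hat u=0$.*

*Proof.* Consider the Taylor series of smooth germs that vanish at $y_j$ for all large $j$. By Borel's theorem they form an ideal $\mathfrak I\subset\mathbb R[[y]]$. It contains no $|y|^{2m}$, since a germ with that series is positive in a punctured neighborhood of zero. So $\mathbb R[[y]]/\mathfrak I$ has positive dimension, and it has a quotient that is a one-dimensional complete local domain. The normalization of this quotient is $\mathbb R[[\tau]]$ or $\mathbb C[[\tau]]$ [19]. This gives a nonzero arc $y(\tau)$ on which $\mathfrak I$ vanishes. Apply this to each germ $\partial_t^i(u\circ X)(t_0,\cdot)$. ∎

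Fix $t_0\in I_0$ and omit the hats. Put $\{u,\tilde u\}=\partial_tu\,\partial_\tau\tilde u-\partial_\tau u\,\partial_t\tilde u$. Lemma 3.1, applied to the leading coefficient of $y(\tau)$, gives $\{z_a,z_b\}\ne0$ for distinct nodes. Since $(z_v,\tau)$ are formal coordinates, $\{u,z_v\}=0$ holds exactly when $u$ is a series in $z_v$. Here and below, a series $\rho(u)$ is centered at the constant term of $u$.

Let $\mathbb F$ be the fraction field of $\mathcal R$, and let $\Omega$ be the space of Kähler differentials of $\mathbb F$ over $\mathbb Q$. Elements of $\mathbb F$ are algebraically independent exactly when their differentials are linearly independent over $\mathbb F$ [19]. The ring $\mathcal D=\mathbb F[\partial_t,\partial_\tau]$ acts on $\Omega$ by $\partial(a\,\mathrm db)=\partial a\,\mathrm db+a\,\mathrm d(\partial b)$, for $\partial\in\{\partial_t,\partial_\tau\}$ [13]. Define

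$$\theta[\rho,u]=\mathrm d(\rho(u))-\rho'(u)\,\mathrm du,\qquad \theta_e^{(i)}=\theta[\phi_e^{(i)},z_e].$$

A direct computation gives $\partial\theta[\rho,u]=(\partial u)\,\theta[\rho',u]$.

For a fixed node $v$, we use the following notation.

- $V=\partial_\tau-(\partial_\tau z_v/\dot z_v)\partial_t$. This operator annihilates every $\theta[\rho,z_v]$.
- $\Theta_m$ is the span of the forms $\theta_{vw}^{(i)}$ with $i\le m$. Also $\Theta_{-1}=0$ and $\Theta=\bigcup_m\Theta_m$.
- A form $\theta[\rho,u]$ is *foreign* if $u$ is constant or $\{u,z_v\}\ne0$. The foreign forms generate a $\mathcal D$-module $\mathcal N$. It contains $\theta_e^{(i)}$ whenever $e$ does not leave $v$.
- $\equiv_m$ denotes congruence modulo $\Theta_{m-1}+\mathcal N+\operatorname{span}\{\mathrm dx_i\}$.

**Lemma 3.5.** *Let $c_w\in\mathbb F$.*

*(a) If $\sum_wc_w\theta_{vw}^{(m)}\equiv_m0$, then all $c_w=0$.*

*(b) If $\sum_wc_w\theta_{vw}^{(m)}\equiv_m\theta[\rho,z_v]$, then all $Vc_w=0$.*

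*Proof.* By (2.3), the $E(m+1)$ forms $\theta_e^{(i)}$ with $i\le m$ span a space of dimension at least $Em-E$. So the space of all linear relations among the $\theta_e^{(i)}$ has dimension at most $2E$. Repeated application of $\partial_t$ to one nontrivial relation would give infinitely many independent relations. Hence these forms are linearly independent. The *order* of a nonzero element of $\Theta$ is the least $m$ such that it lies in $\Theta_m$.

Next we show that $\Theta\cap\mathcal N=0$. A nonzero $\omega$ in the intersection lies in a module $\mathcal M$ generated by $q$ foreign forms. Let $\mathcal M_i$ be the span of their derivatives of order at most $i$. Each generator $\theta[\rho,u]$ is annihilated by a vector field that does not annihilate $z_v$. One takes $\partial_t$ if $u$ is constant, and $(\partial_\tau u)\partial_t-(\partial_tu)\partial_\tau$ otherwise.

Let $P$ be the product of these $q$ vector fields. Differential operators commute up to lower order, so $P\mathcal M_i\subset\mathcal M_{i+q-1}$. On $\Theta$, however, $P$ raises the order by exactly $q$. The graded module of $\mathcal M$ is finitely generated over a polynomial ring. By Hilbert's basis theorem, so is the graded submodule defined by $\mathcal M\cap\Theta$. Lifting its generators gives a constant $c$ with $\mathcal M_i\cap\Theta\subset\Theta_{i+c}$ for all $i$. Thus the order of $P^n\omega$ is at least $nq$ and at most $n(q-1)+O(1)$, a contradiction.

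Let $\mathcal W$ be the span of all $\mathrm dx_i$ and $V\mathrm dx_i$. The identities $\partial_t\mathrm dx=\mathrm df$ and $\partial_tV=V\partial_t+g\partial_t$, with $g\in\mathbb F$, give

$$\partial_t\mathcal W\subset\mathcal W+\Theta_0+\mathcal N.$$

Suppose that $\sum_wc_w\theta_{vw}^{(m)}\in\Theta_{m-1}+\mathcal W+\mathcal N$, with some $c_w\ne0$. Applying $\partial_t^i$ produces an element of order $m+i$ in $\Theta\cap(\mathcal W+\mathcal N)$, for every $i$. This space has dimension at most $\dim\mathcal W$, which is a contradiction. This proves (a). For (b), apply $V$ first and use the same conclusion. ∎

**Lemma 3.6.** *Let $\Sigma=\sum_u\rho_u(z_u)$, where $u$ runs over a layer $l<L$.*

*(i) If $\Sigma$ is constant, then every $\rho_u$ is constant.*

*(ii) Suppose that $\Sigma=\rho(z_w)$, where $\rho$ is nonconstant and $w$ is a hidden node in a later layer. Then $w$ lies in layer $l+1$, $\rho'$ is a constant $c$, and $\rho_u'=c\phi_{uw}'$ for all $u$.*

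*(iii) If $a\ne b$ are nodes and $\rho_a,\rho_b\ne0$, then $\rho_a(z_a)\dot z_a\ne\rho_b(z_b)\dot z_b$.*

*Proof.* (i) If $l\ge1$, take $v$ in layer $l-1$. Then $\mathrm d\Sigma\equiv_0\sum_u\rho_u'(z_u)\theta_{vu}^{(0)}$, and Lemma 3.5(a) applies. If $l=0$, differentiation in time gives $\sum_i\rho_i'(x_i)f_i=0$. Apply $\mathrm d$ and take $v$ in the last hidden layer. The coefficient of the form on the edge from $v$ to $f_i$ is $\rho_i'(x_i)$, which must vanish.

(ii) Take $v$ in the layer before $w$. If this is not layer $l$, then $\rho'(z_w)\theta_{vw}^{(0)}\equiv_00$, which is impossible. Otherwise $\rho'(z_w)\theta_{vw}^{(0)}\equiv_0\theta[\rho_v,z_v]$. Lemma 3.5(b) gives $\rho''(z_w)Vz_w=0$, so $\rho'=c$. Now apply (i) to $\Sigma-cz_w$.

(iii) The proof of (i) covers two inputs. Otherwise, let $a$ be hidden and $b$ not in a later layer. Take $v\ne b$ in the layer before $a$. Apply $\mathrm d$ to the supposed equality and reduce by $\equiv_1$. The coefficient of $\theta_{va}^{(1)}$ is $\rho_a(z_a)\dot z_v\ne0$, contrary to Lemma 3.5(a). ∎

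Fix $t_*\in I_0$ and put $y_*=\gamma(t_*)$. Mark one incoming edge at each output. At each hidden node, mark one incoming edge $e$ with $\phi_e'(z_e(y_*))\ne0$. A family $\psi=(\psi_e)$ is *normalized* if:

- $\psi_e(z_e(y_*))=0$ for all edges except the marked edges into outputs;
- $\psi_e'(z_e(y_*))=0$ for the marked edges into hidden nodes.

**Theorem 3.7 (Rigidity).**

*(a) If a smooth network $\tilde\Phi$ of the same shape satisfies $\tilde f=f$ on $x([0,\infty))$, then an equivalent network agrees with $\Phi$ on the intervals $z_v(\gamma(I_0))$.*

*(b) Let $I\subset I_0$ be an open interval containing $t_*$. Let $\psi$ be normalized, with $\psi_v$ smooth on $z_v(\gamma(I))$. If $\sum_vC_v\psi_v(z_v)=0$ wherever it is defined on the trajectory, then $\psi=0$.*

*Proof.* (a) By Lemma 3.4, $\tilde f=f$ in $\mathcal R$ at every $t_0\in I_0$. Let $v$ be hidden, and suppose that no hidden node of $\tilde\Phi$ is a nonconstant series in $z_v$. Then all edge forms of $\tilde\Phi$ are foreign, so

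$$0\equiv_0\mathrm d\tilde f=\mathrm df\equiv_0C_v(\theta_{vw}^{(0)})_w.$$

Lemma 3.5 gives $C_v=0$. Hence $\partial_tf=C_v(\dot z_w)_w=0$, contrary to Lemma 3.1. So each hidden node has a *partner* in $\tilde\Phi$, meaning a hidden node that is a nonconstant series in it. Distinct nodes cannot share a partner. By counting, partnership is a bijection.

Suppose that the edges ending in layers up to $l\le L-2$ already agree on the stated intervals. The hidden nodes in these layers are then their own partners. A node $\tilde w$ in layer $l+1$ of $\tilde\Phi$ is thus the partner of a node $w$ beyond layer $l$. By Lemma 3.6(ii), $w$ lies in layer $l+1$, and $\tilde\phi_{u\tilde w}'=c\phi_{uw}'$ as series, with $c\ne0$.

For different $w$, the sets of $t_0$ with $\{\tilde z_{\tilde w},z_w\}=0$ are disjoint and closed in $I_0$. Hence $w$ does not depend on $t_0$. The number $c$ is the value of the real function $\partial_t\tilde z_{\tilde w}/\dot z_w$ along $\gamma$. This function has zero derivative at every $t_0$, so $c$ is constant too. An equivalence now makes the edges ending in layer $l+1$ agree. At the outputs, Lemma 3.6(i) shows that the edges differ by constants with sum zero.

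(b) Put $\kappa_v=0$ at the inputs, and

$$\kappa_w=\sum_u\big[\psi_{uw}(z_u)+\phi_{uw}'(z_u)\kappa_u\big].$$

By hypothesis and Lemma 3.4, $\kappa_w=0$ in $\mathcal R$ for each output $w$ and each $t_0\in I$. We show by downward induction that $\kappa_v$ is a series in $z_v$ for each hidden $v$. Choose $w$ in the following layer, so that $\kappa_w$ is zero or a series in the hidden node $z_w$. Applying $\mathrm d$ to the recursion gives

$$\kappa_v\theta_{vw}^{(1)}\equiv_1-\theta[\psi_{vw},z_v].$$

Lemma 3.5(b) yields $V\kappa_v=0$, as required.

Now argue upward. Suppose that $\psi$ vanishes on the edges ending in layers up to $l$. For $w$ in layer $l+1$, we then have $\kappa_w=\sum_u\psi_{uw}(z_u)$. Lemma 3.6 gives $\psi_{uw}'=c\phi_{uw}'$, with $c=0$ if $w$ is an output. As in (a), $c$ does not depend on $t_0$. The normalization, together with $\kappa_w=0$ at outputs, gives $\psi_{uw}=0$. ∎

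### 3.4. Contraction on finitely many passes

For $t\in I_0$ and large $j$, let $q_a^j(t)$ be the point of the $j$-th pass near $\gamma(t)$ at which $z_a$ equals $z_a(\gamma(t))$. Define $\sigma_{ba}^j(t)$, near $t$, by

$$z_b(\gamma(\sigma_{ba}^j(t)))=z_b(q_a^j(t)).$$

Put $A_a=Yz_a/\dot z_a$. These functions are pairwise distinct at every point of $\overline{I_0}$. The implicit function theorem gives

$$\sigma_{ba}^j(t)=t+|y_j|\,(A_b(t)-A_a(t))+o(|y_j|)\quad\text{in }C^1(\overline{I_0}).\tag{3.2}$$

A finite set $\mathcal P$ of passes is *spanning* at $(a,t)$ if the matrices $C_a(q_a^j(t))$, $j\in\mathcal P$, have trivial common kernel. This is an open condition on $t$. By Lemma 3.2, every infinite set of passes contains a spanning set.

On a spanning set, (2.1) expresses the error on the edges leaving $a$ through the errors at the other nodes, composed with the maps $\sigma_{ba}^j$. Taking $s$ derivatives introduces the factors $((\sigma_{ba}^j)')^s$. We seek weights that make all these factors small at once.

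**Definition 3.8 (Weight system).** Let $\mathcal A$ be a set of nodes. A *cell* $(a,I,W,\mathcal P)$ consists of a node $a\in\mathcal A$, a nondegenerate compact interval $I\subset I_0$, a function $W\in C(I)$, and a set $\mathcal P$ that is spanning at $(a,t)$ for all $t\in I$.

A *weight system* for $\mathcal A$ is a finite family of cells with the following property. For each cell, each $t\in I$, each $j\in\mathcal P$ and each $b\in\mathcal A\setminus\{a\}$, some cell $(b,I^\sharp,W^\sharp,\mathcal P^\sharp)$ satisfies

$$\sigma(t)\in\operatorname{int}I^\sharp,\qquad W^\sharp(\sigma(t))+\log\sigma'(t)<W(t),\qquad\text{where }\sigma=\sigma_{ba}^j.\tag{3.3}$$

The system *covers* $t$ if each $a\in\mathcal A$ has a cell with $t\in\operatorname{int}I$.

**Theorem 3.9.** *For every nonempty $\mathcal A$, $t_0\in I_0$, $\epsilon>0$ and $j_0$, there is a weight system that covers $t_0$, has all its intervals within $\epsilon$ of $t_0$, has $|W|<\epsilon$, and uses only passes $j\ge j_0$.*

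*Proof.* We use induction on $|\mathcal A|$. For one node, a single short cell with $W=0$ suffices. Let $|\mathcal A|\ge2$. Given a smooth function $U$, say that $a$ *wins* on pass $j$ at $t$ if

$$U(\sigma_{ba}^j(t))+\log(\sigma_{ba}^j)'(t)-U(t)<0\quad\text{for all }b\in\mathcal A\setminus\{a\}.\tag{3.4}$$

*Step 1: for any $U$, at a dense set of times some node wins on infinitely many passes.* Define $\rho_a(z_a(\gamma(t)))=e^{U(t)}/\dot z_a(\gamma(t))$ and $S_a=\rho_a(z_a)\dot z_a$. The left side of (3.4) equals $\log(S_b/S_a)$ at $q_a^j(t)$.

Suppose that the assertion fails on an interval. By Baire's theorem, there are a subinterval and an index $j_1$ such that no node wins there on any pass $j\ge j_1$. On a smaller interval and on all late passes, the maximum of the $S_a$ is then attained at least twice at every point. So $\prod_{a\ne b}(S_a-S_b)=0$ on these passes. By Lemma 3.4, one factor vanishes in the domain $\mathcal R$. This contradicts Lemma 3.6(iii).

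*Step 2: a function $U$ with a winner at every time.* Let $I^*$ be a short compact interval with $t_0$ in its interior. By (3.2), the left side of (3.4) is

$$|y_j|\,(A_b-A_a)(U'-r_{ab})+o(|y_j|),\qquad r_{ab}=-\frac{(A_b-A_a)'}{A_b-A_a}.\tag{3.5}$$

If $U'(t)$ differs from every $r_{ab}(t)$, the node maximizing $A_a'+U'A_a$ therefore wins at $t$ on all late passes.

Choose a subinterval of $\operatorname{int}I^*$ on which any two of the $r_{ab}$ are either identical or nowhere equal. List the distinct ones there as $r_1<\dots<r_q$. Step 1 gives times $t^1<\dots<t^q$ in this subinterval such that, for a primitive of $r_i$, some node wins at $t^i$ on infinitely many passes.

Take small disjoint closed intervals $N_i$ around the $t^i$. Among the winning passes, choose a spanning set with $j\ge j_0$ and all $\sigma_{ba}^j(t^i)\in N_i$. These finitely many strict inequalities persist if we set

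$$U'(t)=r_i(t)+\eta(t-t^i)\quad\text{on }N_i,$$

with $\eta>0$ small. Extend $U'$ smoothly to $I^*$ so that its graph meets the graphs of the $r_{ab}$ only at the times $t^i$. It lies below all of them before $t^1$ and above all of them after $t^q$. We can require $|U'|\le1+\max|r_{ab}|$ and $U(t_0)=0$. Then $|U|<\epsilon/2$ if $I^*$ is short enough.

At the left endpoint of $I^*$, the winner has the least $A_a$. At the right endpoint it has the greatest. By (3.2), its maps $\sigma_{ba}^j$ send the endpoint into $\operatorname{int}I^*$ for large $j$. Thus at every $t\in I^*$ some node wins on a spanning set of passes $j\ge j_0$, with all images in $\operatorname{int}I^*$.

*Step 3: assembling the system.* By compactness, $I^*$ is covered by the relative interiors of finitely many compact intervals $I_\alpha\subset I^*$. On each of them, one node $a_\alpha$ wins on one spanning set $\mathcal P_\alpha$. There is $\mu\in(0,\epsilon/4)$ such that all the corresponding left sides in (3.4) are below $-4\mu$. All the images, and $t_0$, lie in a compact interval $I^{**}\subset\operatorname{int}I^*$. Start with the cells $(a_\alpha,I_\alpha,U-2\mu,\mathcal P_\alpha)$.

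For $t\in I^{**}$, choose $\alpha$ with $t\in\operatorname{int}I_\alpha$. By induction, take a weight system for $\mathcal A\setminus\{a_\alpha\}$ that covers $t$, and add $U(t)$ to its weights. Choose it with tolerance so small, and passes so late, that each of its cells $(b,I,W,\mathcal P)$ has $I\subset I^*$ and satisfies on $I$

$$|W-U|<\mu,\qquad \sigma(I)\subset\operatorname{int}I_\alpha,\qquad U\circ\sigma+\log\sigma'<U+\mu,$$

for $\sigma=\sigma_{a_\alpha b}^j$ and $j\in\mathcal P$. These cells then satisfy (3.3) for the omitted node $a_\alpha$ too, because $U\circ\sigma-2\mu+\log\sigma'<U-\mu<W$.

By compactness, finitely many such systems, together with the initial cells, cover every point of $I^{**}$. All weights are below $U+\mu$. For an initial cell, the left side of the inequality in (3.3) is therefore below $U-3\mu$, and its right side is $U-2\mu$. The union is the required weight system. ∎

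## 4. Convergence analysis

In this section we combine the preceding results into a stability estimate on a finite time interval. We then apply it to discovery by LMMs and to the solutions of the learned equation.

### 4.1. Finite-time identifiability

Fix any positive numbers $B_0,B_1,\dots$. Let $\mathcal B_m$ consist of the $C^m$ networks of the given shape with $\|\tilde\phi_e^{(i)}\|_\infty\le B_i$ for all $e$ and $i\le m$. These networks need not be generic or close to $\Phi$.

**Theorem 4.1 (Main theorem).** *Let $\Phi$ be generic, and let $x$ be a bounded solution of $\dot x=f(x)$ that is neither periodic nor convergent. Then $\mathcal H$ is open and nonempty. Given compact sets $K\subset\mathcal H$ and $K_v\subset R_v$, there are $T,C,\varepsilon_0>0$ and an integer $s\ge1$ such that every $\tilde\Phi\in\mathcal B_s$ satisfies*

$$\|\tilde f-f\|_{C(K)}\le C\varepsilon,\qquad\text{where }\varepsilon=\|\tilde f\circ x-\dot x\|_{C^s[0,T]}.\tag{4.1}$$

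*Moreover, if $\varepsilon\le\varepsilon_0$, then $\tilde\Phi$ is equivalent to a network with $C$-Lipschitz edges for which*

$$\|\psi_v\|_{C(K_v)}\le C\varepsilon\quad\text{for all }v.\tag{4.2}$$

*In particular, if $x|_{[0,T]}$ also solves $\dot x=\tilde f(x)$, then $\tilde f=f$ on $K$.*

*Proof.* The assertion about $\mathcal H$ was proved in Section 3.3. Take a weight system for all nodes that covers $t_*$. Choose a compact interval $I_*$, with $t_*$ in its interior, that lies in a cell of every node. Put $I_v=z_v(\gamma(I_*))$. Enlarge $K_v$ to contain $z_v(K)$ and the images under $z_v\circ\gamma$ of all cell intervals.

For $\varepsilon\le\varepsilon_0$, (4.1) follows from (4.2) and (2.1). For larger $\varepsilon$ it follows from boundedness. So it suffices to prove (4.2).

Suppose that (4.2) fails. For each $n$ there is then $\Phi_n\in\mathcal B_n$ with

$$\varepsilon_n=\|(f_n-f)\circ x\|_{C^n[0,n]}\le1/n,$$

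such that every equivalent network with $n$-Lipschitz edges has $\max_v\|\psi_v\|_{C(K_v)}>n\varepsilon_n$.

*Step 1: normalization.* A subsequence of $\Phi_n$ converges locally uniformly, with every derivative, to a smooth network. Its field equals $f$ on the trajectory. By Theorem 3.7(a), after one fixed equivalence the limit agrees with $\Phi$ on the intervals $z_v(\gamma(I_0))$.

Further equivalences, tending to the identity, make $\psi^n=\Phi_n-\Phi$ normalized. They are chosen layer by layer, first the factor $c$ and then the constants $b_v$. The Lipschitz constants remain bounded, and $\psi^n\to0$ locally on these intervals, with every derivative. Hence the coefficients $\tilde C_v^n$ in (2.1) converge to $C_v$, locally with every derivative, on the open set

$$\{y:z_v(y)\in z_v(\gamma(I_0))\text{ for all }v\}.$$

This set contains every point $q_a^j(t)$ used by the weight system.

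*Step 2: propagation.* Put $\delta_n=\max_v\|\psi_v^n\|_{C(I_v)}$, which tends to zero. For large $n$, Theorem 3.3 gives

$$n\varepsilon_n<\max_v\|\psi_v^n\|_{C(K_v)}\le C(\delta_n+\varepsilon_n).\tag{4.3}$$

Thus $\delta_n>0$ and $\varepsilon_n/\delta_n\to0$.

*Step 3: high derivatives.* Put $g_a=\psi_a^n\circ z_a\circ\gamma$. For a cell $(a,I,W,\mathcal P)$, $t\in I$ and $j\in\mathcal P$, formula (2.1) reads

$$\tilde C_a^n(q_a^j(t))\,g_a(t)+\sum_{b\ne a}\tilde C_b^n(q_a^j(t))\,g_b(\sigma_{ba}^j(t))=(f_n-f)(q_a^j(t)).$$

Fix $s$, let $n$ be large, and differentiate $s$ times. Let $M_s$ be the maximum of $e^{-sW}|g_a^{(s)}|$ over all cells. By compactness, (3.3) holds with a uniform margin $\nu>0$, so

$$|g_b^{(s)}(\sigma(t))|\,\sigma'(t)^s\le M_s\,e^{s(W(t)-\nu)}.$$

The spanning property now gives

$$M_s\le C_0e^{-s\nu}M_s+C_s\big(\varepsilon_n+\|g\|_{C^{s-1}}\big).$$

Here norms of $g$ are maxima over the cells, $C_0$ is independent of $s$, and both constants are independent of large $n$. For all sufficiently large $s$, the first term can be absorbed. The interpolation inequality $\|g\|_{C^{s-1}}\le\eta\|g^{(s)}\|_{C^0}+C_\eta\|g\|_{C^0}$ on each cell and (4.3) then give

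$$\|g\|_{C^s}\le C_s'(\varepsilon_n+\|g\|_{C^0})\le C_s''\delta_n.$$

*Step 4: passage to the limit.* The functions $\psi_v^n/\delta_n$ are eventually bounded in every $C^s(I_v)$. A subsequence converges, with every derivative, to a smooth normalized family $\psi$ with $\max_v\|\psi_v\|_{C(I_v)}=1$.

Consider a point of the trajectory where $z_v\in I_v$ for all $v$. Dividing (2.1) by $\delta_n$ and passing to the limit gives $\sum_vC_v\psi_v(z_v)=0$ there. Theorem 3.7(b) yields $\psi=0$, a contradiction. ∎

### 4.2. Network-based discovery and error estimates

Keep $K$, $T$ and $s$ from Theorem 4.1. Let $h=T/N_1$ and $x_n=x(nh)$. Consider an $M$-step LMM of order $p\ge1$, with coefficients $\alpha_i,\beta_i$ and $\sum_i\beta_i\ne0$. For $N_1\ge M$, its loss is

$$J_h(\tilde f)=\frac1{N_1-M+1}\sum_{n=M}^{N_1}|r_n|^2,\qquad r_n=\sum_{i=0}^M\beta_i\tilde f(x_{n-i})-\frac1h\sum_{i=0}^M\alpha_ix_{n-i}.$$

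For $k>m$, let $\mathcal{NN}_m(k,G)$ consist of the networks in $\mathcal B_m$ whose edges are splines of degree $k$ with knots $\mathbb Z/G$. Only $O(G)$ coefficients influence the field on a bounded set. By compactness, $J_h$ has a minimizer in this class.

**Theorem 4.2 (Error away from the data).** *Let $0<\vartheta<1$ and $m\ge\max\{p,(s+1)/(1-\vartheta)\}$. Every $\tilde\Phi\in\mathcal B_m$ satisfies*

$$\|\tilde f-f\|_{C(K)}\le C\big(J_h(\tilde f)^{1/2}+h^p\big)^\vartheta.\tag{4.4}$$

*Suppose also that $B_i>\max_e\|\phi_e^{(i)}\|_\infty$ for all $i$. For $k>m$ and all large $G$, every minimizer $f_{\mathcal{NN}}$ of $J_h$ in $\mathcal{NN}_m(k,G)$ satisfies*

$$\|f_{\mathcal{NN}}-f\|_{C(K)}\le C\big(h^p+G^{-(k+1)}\big)^\vartheta.\tag{4.5}$$

*The constants are independent of $h$ and $G$, and $T$ is also independent of $\vartheta$ and $k$.*

*Proof.* Put $g=(\tilde f-f)\circ x$, which is uniformly bounded in $C^m[0,T]$. As in [6], we first pass from the samples to continuous time. The truncation error bound gives $r_n=\sum_i\beta_ig((n-i)h)+O(h^p)$. For $t\in[(n-M)h,nh]$, it follows that

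$$\Big|\sum_i\beta_i\Big|\,|g(t)|\le|r_n|+Ch^p+C\int_{(n-M)h}^{nh}|g'|.$$

Squaring, integrating and summing over $n$, we find

$$\|g\|_{L^2}\le C(J_h^{1/2}+h^p)+Ch\|g'\|_{L^2}.$$

Sobolev interpolation gives $\|g\|_{H^i}\le C\|g\|_{L^2}^{1-i/m}$ for $i\le m$. By Young's inequality, the last term above is at most $\frac12\|g\|_{L^2}+Ch^m$. Hence $\|g\|_{L^2}\le C(J_h^{1/2}+h^p)$. Also,

$$\|g\|_{C^s}\le C\|g\|_{H^{s+1}}\le C\|g\|_{L^2}^\vartheta.$$

Theorem 4.1 now gives (4.4).

Spline quasi-interpolation approximates the $i$-th derivative of each $\phi_e$ uniformly to order $G^{i-k-1}$, for $i\le k$ [20]. For large $G$, the resulting network belongs to $\mathcal{NN}_m(k,G)$. By (2.1), its loss satisfies $J_h^{1/2}\le C(h^p+G^{-k-1})$. A minimizer has no larger loss, and (4.5) follows. ∎

No root condition or auxiliary condition is imposed on the LMM. Their role is taken by the derivative bounds. We can now apply the Gronwall argument of [1], whose hypothesis is supplied by (4.5).

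**Corollary 4.3 (Prediction from new initial states).** *In the setting of (4.5), let $y$ be any solution of $\dot y=f(y)$ with $y([0,T_1])\subset\operatorname{int}K$. For small $h$ and large $G$, the solution $y_{\mathcal{NN}}$ of the learned equation with the same initial state satisfies*

$$|y_{\mathcal{NN}}(t)-y(t)|\le C\,te^{L_ft}\big(h^p+G^{-(k+1)}\big)^\vartheta,\qquad0\le t\le T_1,$$

*where $L_f$ is the Lipschitz constant of $f$.*

*Proof.* Gronwall's inequality and (4.5) give the bound as long as $y_{\mathcal{NN}}$ stays in $K$. For small $h$ and large $G$, the bound is less than the distance from $y([0,T_1])$ to $\partial K$. So $y_{\mathcal{NN}}$ cannot leave $K$ before time $T_1$. ∎

## 5. Examples and limitations

### 5.1. A transient approaching a limit cycle

Consider the van der Pol system with additional stable directions,

$$\dot y_1=y_2+y_1-y_1^3,\qquad\dot y_2=-y_1,\qquad\dot y_i=-y_i\quad(3\le i\le d).$$

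On any given ball, this field is a network of shape $[d,2d+1,d]$: copy the inputs to $d$ hidden nodes and place the remaining functions on the outer edges. It has a hyperbolic attracting limit cycle, which persists on an open subset of $\mathcal X$.

For a generic network in this subset, Theorem 4.1 applies to every solution that approaches the cycle without lying on it. The closure of such a trajectory is a union of two curves. Nevertheless, a finite segment determines the field on a $d$-dimensional open set, for every $d\ge2$.

### 5.2. Necessity of the restrictions

The next result shows that the ranges of the nodes limit extrapolation, and that a short segment is insufficient.

**Proposition 5.1.** *In each case below, there are networks arbitrarily close to $\Phi$ whose fields equal $f$ on $x([0,T])$ but differ from it as stated.*

*(a) If $z_v(y)\notin z_v(x([0,T]))$ and $C_v(y)\ne0$, they differ from $f$ at $y$.*

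*(b) If a last hidden node $v$ has $\dot z_v\ne0$ throughout $x([0,T])$, they differ from $f$ somewhere in $\mathcal H$.*

*Proof.* For (a), choose $\mu$ with $C_v(y)\mu\ne0$. Add to the edges leaving $v$ a small multiple of $\mu$ times a bump at $z_v(y)$, supported away from the observed values.

For (b), take another last hidden node $u$. There is a smooth compactly supported $\rho$ with $z_u=\rho(z_v)$ on the segment. Add a small multiple of $z_u-\rho(z_v)$ to an output. By Lemma 3.6(i), this function does not vanish identically near $\gamma(I_0)$. ∎

If $z_v(y)\notin\overline{R_v}$ and $C_v(y)\ne0$, part (a) applies to every segment that starts late enough, however long it is. In this sense the hull is the right region. The shape must also be fixed. For $L=2$, one extra hidden node can add a bump $\rho(|y-y_0|^2)$ supported anywhere off the observed curve.

### 5.3. What remains open

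The constants $T$, $s$ and $C$ depend on the network, the trajectory, the compact sets and the bounds $B_i$. The proof gives no values for them, and they may be very large. In particular, (4.5) is proved for sufficiently high spline degree, and not for cubic splines.

The results concern generic networks. A particular closed-form model, such as the glycolytic oscillator in [1], need not be generic. Periodic and convergent trajectories are not covered. Finally, we do not analyze the training algorithm, although (4.4) applies to any network in $\mathcal B_m$ that it produces.
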